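# Learning mixtures of axis-aligned Gaussians: a sharp coherence threshold for sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Kakade showed that a mixture of spherical Gaussians with linearly independent means can be estimated from polynomially many samples. For diagonal covariances, the method they describe also needs the matrix of means to have coherence $O(1/\log k)$, where $k$ is the number of components. This work shows that the coherence bound can be raised to $1/2$ and to no larger constant. Above $1/2$, every estimator needs $k^{\Omega(\log k)}$ samples, even when the means are polynomially conditioned, the weights are nearly uniform, and the covariances are known and nearly spherical. At coherence at most $1/2$, endpoint included, moments of order six give a polynomial-time estimator.

## 1 Introduction

A mixture of axis-aligned Gaussians has weights $w_1,\dots,w_k$, means $\mu_1,\dots,\mu_k\in\mathbb R^d$, and diagonal covariances $\Sigma_1,\dots,\Sigma_k$. An observation $x$ is generated by drawing a label $h$ with $\Pr(h=i)=w_i$ and then sampling from $\mathcal N(\mu_h,\Sigma_h)$. The task is to estimate the means, up to permutation, from independent observations. Write

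$$A:=[\mu_1|\cdots|\mu_k],\qquad M_2:=\sum_i w_i\,\mu_i\otimes\mu_i,\qquad M_3:=\sum_i w_i\,\mu_i\otimes\mu_i\otimes\mu_i,$$

and let $\varsigma_k[\cdot]$ denote the $k$-th largest singular value.

For spherical covariances, Hsu and Kakade (2013) recover $M_2$ and $M_3$ from observable moments and obtain the means by a spectral decomposition. They need only positive weights and $\varsigma_k[A]>0$. For axis-aligned covariances they discuss a multi-view method (Section 3 and Appendix B of their paper), which needs the following condition with $\gamma=O(1/\log k)$.

**Condition 1 (Incoherence).** The matrix $A$ has rank $k$, and the orthogonal projector $\Pi$ onto its range satisfies $\operatorname{coherence}(A):=\max_a\Pi_{aa}\le\gamma$.

One might expect that full rank alone is enough. Gaussian mixtures are always identifiable, and the spherical case needs no coherence bound.

The main result of this work is that a coherence bound is necessary: for every constant $\gamma>1/2$, Condition 1 admits no polynomial sample bound. This holds for all estimators, regardless of running time. A complementary algorithm for $\gamma=1/2$ shows that the constant is exact.

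**Related work.** The multi-view method is due to Anandkumar, Hsu, and Kakade (2012). Jain and Oh (2014) and Schramm and Weitz (2015) instead learn product mixtures by completing the moment tensors from their entries with distinct indices. The latter completion theorem allows coherence below $1/12$ at order three. Diagonal Gaussian mixtures have also been treated under smoothed (Bhaskara et al., 2014) and generic (Guo, Nie, and Yang, 2021) assumptions.

The closest work is that of Saunderson et al. (2012). They show that minimum trace factor analysis recovers a positive semidefinite matrix from its off-diagonal entries when its coherence is below $1/2$, and that this program can fail above $1/2$. Li and Shkolnik (2024) prove stability under noise for a smaller constant. Our algorithm starts from the same program and the same dual certificate. Failure of the program does not imply a statistical barrier: its counterexample has rank one, which here is a single Gaussian.

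Superpolynomial sample lower bounds for Gaussian mixtures were given by Moitra and Valiant (2010), Anderson et al. (2014), and Regev and Vijayaraghavan (2017). In those constructions the means span far fewer than $k$ dimensions. We know of no published bound of this kind for polynomially conditioned means. Our passage from matched moments to $\chi^2$-divergence is the standard Hermite argument (see Wu and Yang, 2020).

## 2 The coherence threshold

Identify vectors with linear forms in variables $t_1,t_2,\dots$. The moment generating function of an axis-aligned Gaussian is $e^q$, where $q$ is a linear form plus a combination of the squares $t_a^2$. To first order, changing the weight or mean of this component adds $Pe^q$ to the mixture, with $P$ affine.

Suppose that many components are available, with means in a subspace $U_0$ and various diagonal covariances. The next theorem implies that perturbing them can imitate, to any order, a component whose mean lies outside $U_0$. Moreover, all of these means fit in a subspace of coherence barely above $1/2$.

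**Theorem 1 (Imitating a new direction).** *Let $m\ge1$ and $r:=2m+1$. There are subspaces $U_0\subset V_0\subset\mathbb R^r$, of dimensions $m$ and $m+1$, with the following properties.*

1. *The coherence of $V_0$ is $(m+1)/r$.*
2. *Let $\mathcal R_0$ be the algebra generated by $1$, $U_0$, and the squares $t_a^2$. Every polynomial in the forms of $V_0$ belongs to $\mathcal M_0:=\mathcal R_0+\sum_a t_a\mathcal R_0$.*

*Proof.* The subspaces are real Reed–Solomon codes. Index the coordinates by $a=-m,\dots,m$, and put

$$\varphi_a:=\pi a/r,\qquad \xi_a:=\tan\varphi_a,\qquad p_l:=\sum_a(\cos\varphi_a)^m\xi_a^l\,t_a .$$

Let $U_0$ be spanned by $p_0,\dots,p_{m-1}$, and $V_0$ by $p_0,\dots,p_m$. The complexification of $V_0$ is spanned by the vectors $(e^{\mathrm i(m-2l)\varphi_a})_a$ for $0\le l\le m$. These are orthogonal and have entries of modulus one, which gives the dimensions and the first claim.

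For the second claim, let $\omega(\zeta):=\prod_a(\zeta-\xi_a)$ and

$$T(\zeta):=\omega(\zeta)\sum_a\frac{(\cos\varphi_a)^m t_a}{\zeta-\xi_a}=\omega(\zeta)\sum_{l\ge0}p_l\,\zeta^{-l-1}.$$

This is a polynomial of degree $2m$ in $\zeta$, and $\tau_a:=T(\xi_a)$ is a multiple of $t_a$. The coefficient of $\zeta^{2m-l}$ is $p_l$ plus a combination of $p_0,\dots,p_{l-1}$. Write $T=H+Y$, where $Y$ collects the terms of degree at most $m$. Then $H$ has coefficients in $U_0$, and the leading coefficient $Y_m$ of $Y$ spans $V_0$ modulo $U_0$. It therefore suffices to show that all coefficients of $Y(\zeta)^j$ lie in $\mathcal M_0$, for every $j$.

We use induction, the case $j=0$ being clear. For $j\ge1$ define

$$\psi(y,\tau):=\begin{cases}(y^2-\tau^2)^{j/2},& j\text{ even},\\[2pt] j\int_0^y(z^2-\tau^2)^{(j-1)/2}\,dz,& j\text{ odd}.\end{cases}$$

This polynomial is monic of degree $j$ in $y$, with coefficients in $\mathbb R[\tau^2]$. Also, $\psi(y,\tau)-\psi(\tau,\tau)$ is divisible by $(y-\tau)^{\lceil j/2\rceil}$. Hence

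$$\psi\bigl(Y(\zeta)+H(\xi_a),\,\tau_a\bigr)-\psi(\tau_a,\tau_a)$$

is divisible by $(\zeta-\xi_a)^{\lceil j/2\rceil}$. It equals $Y^j$, plus an $\mathcal R_0$-combination of lower powers of $Y$, plus a multiple of $t_a^j$. By induction, everything except $Y^j$ has coefficients in $\mathcal M_0$.

Apply to the coefficients of $Y^j$ any linear functional that vanishes on $\mathcal M_0$. The result is a real polynomial of degree at most $jm$ with at least $(2m+1)\lceil j/2\rceil>jm$ zeros, counted with multiplicity. So it vanishes, and the induction is complete. ∎

The components that perform the imitation have linearly dependent means. To restore full rank, we displace each of them slightly in a new direction of its own. This causes a new and much smaller error, which another generation of components cancels in the same way. After order $\log k$ generations the remaining error is superpolynomially small. The least singular value does not deteriorate from one generation to the next, because Theorem 1 cancels the effect of each new direction without giving any other mean a component along it.

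**Theorem 2 (Lower bound above one half).** *There is an absolute constant $c>0$, and for each $\gamma\in(1/2,1]$ a constant $C$, such that the following holds. Let $k\ge C$ and*

$$0<\varepsilon\le\delta\le\exp\bigl(-C(\log\log k)^3\bigr).$$

*There are two mixtures $p,p'$ of $k$ axis-aligned Gaussians, in dimension $d\le10k/(\gamma-1/2)$, such that:*

1. *both satisfy $\operatorname{coherence}(A)\le\gamma$, $\varsigma_k[A]\ge\delta$, $\|\mu_i\|_2\le1$, and $w_i\ge1/(2k)$;*
2. *they have the same covariances, and $\|\Sigma_i-I\|_2\le\delta^{1/11}$;*
3. *some mean of $p$ is at distance at least $\varepsilon$ from every mean of $p'$;*
4. *$\chi^2(p'\,\|\,p)\le\varepsilon^2\delta^{\,c(\gamma-1/2)\log k}$.*

*Consequently, an estimator that finds the means to within $\varepsilon/3$, with probability $2/3$ under both mixtures, needs sample size*

$$n\ \ge\ \frac{2}{9\varepsilon^2}\Bigl(\frac1\delta\Bigr)^{c(\gamma-1/2)\log k}.$$

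Appendix A contains the proof. With $\varepsilon=\delta=1/k$, every parameter in the sample bound of Hsu and Kakade (2013, Theorem 3) is polynomial in $k$, yet $k^{\Omega(\log k)}$ samples are required.

The next theorem shows that no such example has coherence $1/2$.

**Theorem 3 (Estimation at one half).** *There is a randomized algorithm with the following guarantee. It is given $k$, numbers $\varepsilon,\eta\in(0,1)$, and samples from a mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$ with*

$$\operatorname{coherence}(A)\le1/2,\qquad\varsigma_k[M_2]\ge\eta,\qquad\|\mu_i\|_2\le1,\qquad\Sigma_i\preceq2I.$$

*Using $\operatorname{poly}(d,1/\eta,1/\varepsilon)$ samples and time, it returns all the means to within $\varepsilon$, up to permutation, with probability at least $0.9$.*

Appendix B contains the proof. Since $\varsigma_k[M_2]\ge\varsigma_k[A]^2\min_iw_i$, the mixtures of Theorem 2 meet every hypothesis of Theorem 3 except the coherence bound, with $\eta=\delta^2/(2k)$. Thus, for constant $\gamma$, polynomial sample complexity holds if and only if $\gamma\le1/2$.

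## 3 Discussion

**Approaching the threshold.** Even a vanishing excess over $1/2$ can be too much. Suppose that $\gamma=1/2+k^{-\alpha}$, with $\alpha$ small and $k^\alpha\ge2$. Lemma 4 below, with $m=\lceil k^\alpha\rceil$, applies whenever $16\alpha N^2\le1$. As $\delta\to0$, it forces sample size $(1/\delta)^{\Omega(1/\sqrt\alpha)}$ at accuracy $\delta/3$. So no single polynomial bound holds at coherence $1/2+k^{-o(1)}$.

**Other product distributions.** The endpoint in Theorem 3 relies on the components being Gaussian. Consider two Bernoulli product components with means $(y_i,y_i,1/2,1/2)$ and $y_1\ne y_2$. The coherence is exactly $1/2$, but the distribution depends only on $\sum_iw_iy_i$ and $\sum_iw_iy_i^2$. The parameters are therefore not identifiable.

**Signal strength.** Theorem 2 allows $\delta=k^{-o(1)}$, but it does not cover constant $\varsigma_k[A]$ with unit noise. Whether incoherence is needed in that regime is not settled here. We also do not claim that the exponent in Theorem 2 is optimal.

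## Appendix A. Construction and analysis of the lower bound

### A.1 Notation

For a power series $f=\sum_\alpha f_\alpha t^\alpha$, let $|f|_\rho:=\sum_\alpha|f_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative. Write $f\equiv_Jg$ if $f$ and $g$ agree in all degrees below $J$. If $f\equiv_J0$ and $\rho'\le\rho$, then

$$|f|_{\rho'}\le(\rho'/\rho)^J|f|_\rho.\tag{1}$$

Fix integers $m,R\ge1$, and set

$$r:=2m+1,\qquad N:=4^R,\qquad L:=\min\{4^{2r+1},(2r+2)^N\}.$$

Constants $C_0,C_1,\dots$ depend only on $m$. Throughout this appendix,

$$0<\theta\le\exp(-C_0R^3)\tag{2}$$

with $C_0$ sufficiently large. In particular, $\theta$ is smaller than any prescribed negative power of $N$ whose exponent depends only on $m$.

### A.2 Two-variable errors

The errors to be cancelled will depend on two linear forms: a component's new direction, and the coordinate in which its mean is perturbed. Two copies of Theorem 1 handle them.

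Place the copies $U^{(i)}\subset V^{(i)}$, $i=1,2$, on disjoint halves of the variables $t_1,\dots,t_{2r}$. Let $s^{(i)}$ be a unit vector in $V^{(i)}$ orthogonal to $U^{(i)}$, and put

$$s:=(s^{(1)}+s^{(2)})/\sqrt2,\qquad\tilde s:=(s^{(1)}-s^{(2)})/\sqrt2.$$

With one more variable $y$, define

$$\mathcal Q:=U^{(1)}+U^{(2)}+\operatorname{span}\{\tilde s-y,\ y^2,\ t_1^2,\dots,t_{2r}^2\},\qquad\mathcal P:=\{1,t_1,\dots,t_{2r}\}.$$

Let $\mathcal R$ be the algebra generated by $1$ and $\mathcal Q$, and let $\mathcal M:=\sum_{P\in\mathcal P}P\mathcal R$. These spaces are graded by degree. Let $\overline{\mathcal M}$ consist of the power series whose homogeneous parts lie in $\mathcal M$.

**Lemma 1 (Two-variable errors).** *Every power series in $s$ and $y$ lies in $\overline{\mathcal M}$.*

*Proof.* We have $s+y=\sqrt2s^{(1)}-(\tilde s-y)$ and $s-y=\sqrt2s^{(2)}+(\tilde s-y)$. So Theorem 1 gives $(s\pm y)^j\in\mathcal M$ for all $j$. By induction on $j$, the monomials in $s,y$ of degree $j$ that are divisible by $y^2$ lie in $\mathcal M$. Subtracting them leaves $s^j\pm js^{j-1}y\in\mathcal M$, which gives the two remaining monomials. ∎

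### A.3 Approximation by exponentials

**Lemma 2 (One scale).** *For $J\ge2$ and $f\in\overline{\mathcal M}$ with $|f|_1<\infty$, there is a representation $f\equiv_J\sum_lc_lP_le^{q_l}$ with at most $\min\{J^{2r+1},(2r+2)^J\}$ terms, where*

$$P_l\in\mathcal P,\qquad q_l\in\mathcal Q,\qquad|q_l|_1\le1,\qquad\sum_l|c_l|\le J^{C_1J}|f|_1.$$

*Proof.* Choose a homogeneous basis $z_1,\dots,z_\nu$ of $\mathcal Q$ that includes multiples of the squares, scaled so that $|z_i|_1=1/\nu$. We first bound the cost of expressing $f$ through the products $Pz^\alpha$, using the usual Gröbner division argument.

Order monomials lexicographically. The leading monomials of homogeneous elements of $\mathcal M$ form a set closed under multiplication by squares of variables. Apply Dickson's lemma to each parity class of exponents. This gives finitely many monic homogeneous $b_1,b_2,\dots\in\mathcal M$ such that every leading monomial is a squared monomial times the leading monomial of some $b_i$.

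Give the variables weights $\omega_1\gg\omega_2\gg\cdots\ge1$, and define the size of a polynomial as the corresponding weighted sum of absolute coefficients. Choose the weights so that the non-leading terms of each $b_i$ together have at most half the size of its leading term.

Given a homogeneous $g\in\mathcal M$ of degree $D$, repeatedly cancel its leading term by subtracting a scalar times a squared monomial times some $b_i$. The process ends at zero. A step that cancels a term of size $\sigma$ uses a scalar of magnitude at most $\sigma$, and it reduces the total size by at least $\sigma/2$. So these magnitudes sum to at most $2\omega_1^D|g|_1$. Each $b_i$ is a fixed combination of products $Pz^\alpha$ of its own degree. Therefore

$$f\equiv_J\sum_{P\in\mathcal P,\ |\alpha|<J}c_{P,\alpha}Pz^\alpha,\qquad\sum|c_{P,\alpha}|\le C_2^J|f|_1.$$

Next, $\exp(\sum_iu_iz_i)\equiv_J\sum_{|\alpha|<J}u^\alpha z^\alpha/\alpha!$. Interpolate in $u$ on the grid $\{0,1/J,\dots,(J-1)/J\}^\nu$. Each univariate Lagrange polynomial has absolute coefficient sum at most $(2J)^J$. Thus each $z^\alpha$ agrees below degree $J$ with a combination of exponentials $e^q$, with $|q|_1\le1$ and absolute coefficient sum at most $J!\,(2J)^{\nu J}$. This proves the bound on $\sum|c_l|$.

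Finally, suppose that the truncations of the terms used are linearly dependent. Move the coefficients along a dependency, in a direction that does not increase $\sum|c_l|$, until one vanishes. Repeating this leaves no more terms than there are monomials of degree below $J$ in $2r+1$ variables. ∎

The next lemma arranges that only a few coefficients are large. This keeps the number of components exponential in $N$.

**Lemma 3 (Many scales).** *Every $f\in\overline{\mathcal M}$ with $|f|_{1/\theta}<\infty$ has a representation*

$$f\equiv_N\sum_{i=1}^R\sum_lc_{il}P_{il}e^{q_{il}},$$

*in which group $i$ has at most $L^i$ terms, $P_{il}\in\mathcal P$, $q_{il}\in\mathcal Q$, $|q_{il}|_1\le1$, and $|c_{il}|\le\theta^{i-2}|f|_{1/\theta}$.*

*Proof.* Put $J_i:=4^i$, $\rho_i:=\theta^{-1/i}$, and $\Lambda:=4N^{C_1}$. By (2), $\Lambda^4\le\theta^{-1/(2R(R+1))}$.

Start with $f_1:=f$. Apply Lemma 2 to $f_i(\rho_i\,\cdot)$ with $J=J_i$, undo the rescaling, and call the resulting terms group $i$. Let $f_{i+1}\in\overline{\mathcal M}$ be the remainder, so that $f_{i+1}\equiv_{J_i}0$. Since $\rho_i\ge1$, undoing the rescaling increases neither the coefficients nor the norms $|q|_1$.

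The number $a_i:=\Lambda^{J_i}|f_i|_{\rho_i}$ bounds both the coefficients of group $i$ and $|f_{i+1}|_{\rho_i}$. For $i<R$, (1) gives

$$a_{i+1}\le\Lambda^{4J_i}\theta^{J_i/(i(i+1))}a_i\le\theta^{J_i/(2i(i+1))}a_i\le\theta a_i.$$

Since $a_1\le\theta^{-1}|f|_{1/\theta}$, the claim follows. ∎

### A.4 The two mixtures

**Lemma 4 (Hard pair).** *Let $k\ge(2L)^{2N}$ and $\lambda\in(0,1]$. There are mixtures $p,p'$ of $k$ axis-aligned Gaussians in $\mathbb R^{2rk}$, with the same covariances, that both satisfy*

$$\operatorname{coherence}(A)\le\tfrac12+\tfrac1m,\quad\varsigma_k[A]\ge\tfrac12\theta^7,\quad\|\mu_i\|_2\le1,\quad w_i\ge\tfrac1{2k},\quad\|\Sigma_i-I\|_2\le\theta.$$

*Some mean of $p$ is at distance at least $\lambda\theta^{11}$ from every mean of $p'$, and $\chi^2(p'\,\|\,p)\le k\lambda^2\theta^N$.*

*Proof.* The components are indexed by the nodes of a tree.

*The tree.* Each node $j$ owns $2r$ new coordinates, carrying copies $s_j,\tilde s_j$ of $s,\tilde s$. It has a level $\ell_j$ and a polynomial $E_j$. The root has $\ell_0=0$ and $E_0=0$. Every other node also has a scalar $c_j$ and a multiplier $P_j$, which is either $1$ or a variable owned by its parent. These data determine a factor $Z_j$, a linear form $y_j$, and a series $g_j(s,y)$:

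| Node | $Z_j$ | $y_j$ | $g_j(s,y)$ |
|---|---|---|---|
| root | $e^{\lambda\theta^{10}s_0}$ | $0$ | $e^{\theta^6s}(e^{\lambda\theta^{10}s}-1)$ |
| $P_j=1$ | $1+c_j$ | $0$ | $c_j(e^{\theta^6s}-1)$ |
| $P_j$ a variable | $e^{c_jP_j}$ | $\theta P_j$ | $e^{\theta^6s}(e^{c_jy/\theta}-1)-c_jy/\theta$ |

With the convention $c_0P_0=0$, in all three cases

$$e^{\theta^6s_j}(Z_j-1)=c_jP_j+g_j(s_j,y_j).\tag{3}$$

If $\ell_j<N$, apply Lemma 3 to $-g_j$, which Lemma 1 permits. Substitute the variables of node $j$ for $t_1,\dots,t_{2r}$, and $y_j$ for $y$. Each term $cPe^q$ of group $i$ creates a child with scalar $c$, multiplier $P$, polynomial $E_j+q$, and level $\ell_j+i$. Nodes of level at least $N$ have no children.

An integer $\ell$ has at most $2^\ell$ compositions, so at most $(2L)^\ell$ nodes have level $\ell$. All levels are below $2N$, so there are at most $(2L)^{2N}\le k$ nodes. Bring the number to exactly $k$ by adding isolated nodes with their own coordinates and with $E_j=0$, $Z_j=1$, $y_j=0$. Each $E_j$ is a linear form plus a combination of squares of variables. The depth is at most $N$, so $|E_j|_1\le N$.

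*Decay along the tree.* We claim that

$$|c_j|\le\lambda\theta^{6+\ell_j},\qquad|g_j|_{1/\theta}\le\lambda\theta^{8+\ell_j}.\tag{4}$$

Let $\beta:=|\theta^6s|_{1/\theta}\le\sqrt{2r}\,\theta^5$. At the root, $|g_0|_{1/\theta}\le2e\sqrt{2r}\,\lambda\theta^9\le\lambda\theta^8$. By Lemma 3, the second bound at a node implies the first at its children. Given the first bound at a non-root node, put $\alpha:=|c_j|\theta^{-2}\le\theta^5$. In both remaining rows of the table,

$$|g_j|_{1/\theta}\le(e^\beta-1)(e^\alpha-1)+(e^\alpha-1-\alpha)\le4\alpha\beta+\alpha^2\le\theta^2|c_j|.$$

This proves (4).

*The mixtures.* Define

$$F:=\frac1k\sum_je^{E_j+\theta^6s_j},\qquad F':=\frac1k\sum_je^{E_j+\theta^6s_j}Z_j.$$

Expand $F'-F$ using (3). Below degree $N$, the term $e^{E_j}g_j$ of a node with $\ell_j<N$ is cancelled by the terms $c_{j'}P_{j'}e^{E_{j'}}$ of its children. Hence

$$F'-F\equiv_N\frac1k\sum_{j:\,\ell_j\ge N}e^{E_j}g_j(s_j,y_j).\tag{5}$$

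By (4), the right side has $|\cdot|_1$-norm at most $\lambda e^N\theta^{N+8}$. Its constant term is zero, so $F'(0)=F(0)=1$.

Let $p$ and $p'$ have moment generating functions $e^{\|t\|^2/2}F(\theta t)$ and $e^{\|t\|^2/2}F'(\theta t)$. They are mixtures of axis-aligned Gaussians. The factor $Z_j$ changes only a weight or a mean, so their covariances coincide. All variances are within $2N\theta^2\le\theta$ of one. Each weight is $1/k$ or $(1+c_j)/k$, and each mean has norm at most $(N+2)\theta\le1$.

*Conditioning and coherence.* Let $V$ be the direct sum of all the copies of $V_0$. Its coherence is $(m+1)/r=1/2+1/(4m+2)$. Let $W$ be the orthogonal complement in $V$ of the orthonormal vectors $s_j$, and let

$$\Phi:=I-\sum_jy_j\tilde s_j^\top.$$

A variable occurs as $P_j$ only among the children of its owner, and a node has at most $RN^{2r+1}$ children. Thus

$$\|\Phi-I\|_2^2=\Bigl\|\sum_jy_jy_j^\top\Bigr\|_2\le RN^{2r+1}\theta^2\le\theta.$$

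The map $\Phi$ fixes every $s_j$ and every copy of $U_0$, and it sends $\tilde s_j$ to $\tilde s_j-y_j$. So the linear part of each $E_j$ lies in $\Phi W$. The mean matrix of $p$ is therefore $A=\theta\Phi A_0$, where column $j$ of $A_0$ lies in $\theta^6s_j+W$. Projecting onto the span of the $s_j$ shows that $\varsigma_k[A_0]\ge\theta^6$.

By (4), the mean matrix $A'$ of $p'$ satisfies

$$\theta^{-2}\|A'-A\|_F^2\le\theta^{20}+\sum_{\ell\ge1}(2L)^\ell\theta^{12+2\ell}\le\theta^{13}.$$

Hence, for every $u\in\mathbb R^k$, both $Au/\theta$ and $A'u/\theta$ lie within $2\sqrt\theta\,\|A_0u\|_2$ of $A_0u\in V$. It follows that both matrices have least singular value at least $\theta^7/2$. Coherence is the maximum of $\|v\|_\infty^2/\|v\|_2^2$ over the range, so both have coherence at most

$$\Bigl(\frac{\sqrt{(m+1)/r}+2\sqrt\theta}{1-2\sqrt\theta}\Bigr)^2\le\frac12+\frac1m.$$

The two root means are at distance $\lambda\theta^{11}$, while distinct columns of $A'$ are at distance at least $\theta^7/2$. This proves the separation claim.

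*Divergence.* The root component of $p$ is $\mathcal N(\theta^7s_0,I)$. Translate both mixtures so that it becomes the standard normal density $\phi$. Then $p\ge\phi/k$. Put $H:=e^{-\theta^6s_0}(F'-F)$, with coefficients $H_\alpha$ and homogeneous parts $H^{(l)}$. All variances are below $2$, so Parseval's identity for Hermite polynomials applies:

$$\chi^2(p'\,\|\,p)\le k\int\frac{(p'-p)^2}{\phi}=k\sum_\alpha\alpha!\,\theta^{2|\alpha|}H_\alpha^2\le k\Bigl(\sum_{l\ge0}\sqrt{l!}\,\theta^l\,|H^{(l)}|_1\Bigr)^2.$$

For $l<N$ we have $\sqrt{l!}\,\theta^l\le1$. By (5), these degrees contribute at most $\lambda e^{N+1}\theta^{N+8}$ to the last sum.

For the other degrees, note that $|Z_j-1|_\rho\le\lambda e^\rho$ for every $\rho>0$, and hence $|H|_\rho\le\lambda e^{2N(\rho+\rho^2)}$. Taking $\rho=\sqrt l/(2N)$ gives

$$\sqrt{l!}\,\theta^l\,|H^{(l)}|_1\le\lambda(2e^2N\theta)^l.$$

The whole sum is at most $3\lambda(15N\theta)^N\le\lambda\theta^{N/2}$. ∎

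### A.5 Proof of Theorem 2

Take $m:=\lceil1/(\gamma-1/2)\rceil$, and let $N$ be the largest power of four with $2^{30mN}\le k$. Then

$$(2L)^{2N}\le k<2^{120mN},\qquad N\ge\tfrac1{240}(\gamma-1/2)\log_2k.$$

Set $\theta:=\delta^{1/11}$ and $\lambda:=\varepsilon/\delta$. For $C$ large enough, (2) holds, $N\ge88$, and $k\le\theta^{-N/2}$. Lemma 4 gives the dimension bound, the first three claims, and

$$\chi^2(p'\,\|\,p)\le\varepsilon^2\delta^{N/22-2}\le\varepsilon^2\delta^{N/44}.$$

No output is $\varepsilon/3$-accurate for both mixtures. A successful estimator therefore forces the $n$-fold products of $p$ and $p'$ to have total variation distance at least $1/3$. Pinsker's inequality then gives $1/9\le n\chi^2(p'\,\|\,p)/2$. ∎

## Appendix B. Learning algorithm at coherence one half

### B.1 Notation

Assume the hypotheses of Theorem 3, and let $G:=I-\Pi$. Since $G$ is a projector,

$$G_{aa}\ge\tfrac12,\qquad\sum_{b\ne a}G_{ab}^2=G_{aa}(1-G_{aa})\le\tfrac14.\tag{6}$$

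Write $X\lesssim Y$ for $X\le(2d/\eta)^CY$, with $C$ an absolute constant. Write $X\approx Y$ for $\|X-Y\|\lesssim\tau$, where $\tau$ is a sufficiently small inverse polynomial in $d/(\eta\varepsilon)$.

The algorithm uses the empirical means $\widehat{\mathbb E}$ of $x_a$, $x_ax_{a'}$, and $x_b^jx_ax_{a'}$, for distinct $a,a',b$ and $1\le j\le4$. By Chebyshev's inequality, $O(d^3/\tau^4)$ samples make all of them accurate to $\tau^2$ with probability $0.99$. Assume this event.

We use one consequence of Lemmas 12–16 of Hsu and Kakade (2013). Suppose that $\widehat M_2$ (positive semidefinite, of rank $k$) and $\widehat M_3$ (symmetric) are within $\varepsilon(\eta/2k)^C$ of $M_2$ and $M_3$, for a suitable absolute constant $C$. Then whitening and diagonalizing a random slice returns the means to within $\varepsilon$, in polynomial time, with probability $0.99$ after a constant number of trials. No separate hypothesis on the weights is needed, because $w_i\ge w_i\|\mu_i\|_2^2\ge\eta$. It remains to estimate $M_2$ and $M_3$.

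### B.2 Estimation of $M_2$

Among positive semidefinite matrices with off-diagonal entries $\widehat{\mathbb E}[x_ax_{a'}]$, compute one, $X$, whose trace is within $\tau^2$ of the minimum.

**Lemma 5 (Accuracy of the completion).** *$X\approx M_2$.*

*Proof.* We use the certificate of Saunderson et al. (2012), and show that it remains quantitatively positive at the endpoint. By (6), the map

$$\lambda\mapsto\Bigl(G_{aa}^{-2}\bigl(1-\textstyle\sum_{b\ne a}G_{ab}^2\lambda_b\bigr)\Bigr)_a$$

sends $[0,4]^d$ into itself. At a fixed point $\lambda$, the matrix $Y:=G\operatorname{diag}(\lambda)G$ has unit diagonal.

Let $T:=\{a:\lambda_a<1/(6d)\}$. For $a\in T$,

$$1=Y_{aa}\le\frac1{6d}+1-4\bigl(G_{aa}-\tfrac12\bigr)^2-3\sum_{b\in T\setminus\{a\}}G_{ab}^2.$$

Summing over $T$ gives $\|G_{TT}-I/2\|_F^2\le1/18$, so $\|G_{TT}\|_2\le3/4$. Every vector in the range of $G$ thus has at least a quarter of its squared norm outside $T$. Hence $Y\succeq G/(24d)$.

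Write $X=M_2+E+D$, where $D$ is diagonal and $E$ is the off-diagonal sampling error, with $\|E\|_2\le d\tau^2$. The matrix $M_2+E+d\tau^2I$ is feasible, so $\operatorname{tr}D\le2d^2\tau^2$. Since $YM_2=0$,

$$\|GX^{1/2}\|_F^2\le24d\,\langle Y,X\rangle=24d\bigl(\operatorname{tr}D+\langle Y,E\rangle\bigr)\lesssim\tau^2.$$

Also $\operatorname{tr}X\le2$, so $GD=GX-GE\approx0$. The diagonal entries of $GD$ and (6) now give $D\approx0$. ∎

Let $\widehat M_2=\widehat B\widehat B^\top$, with $\widehat B\in\mathbb R^{d\times k}$, be the best rank-$k$ approximation to $X$. For a full-rank $B_0\in\mathbb R^{d\times k}$, some orthogonal $O$ satisfies

$$\|\widehat B-B_0O\|_F\le2\|\widehat B\widehat B^\top-B_0B_0^\top\|_F/\varsigma_k[B_0]$$

(Tu et al., 2016, Lemma 5.4). So there is an orthogonal $O$ with

$$\widehat B\approx B:=A\operatorname{diag}(w)^{1/2}O,\qquad\hat u:=\widehat B^\dagger\widehat{\mathbb E}[x]\approx u:=O^\top(\sqrt{w_i})_i.$$

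### B.3 Structure of a slice

Fix a coordinate $b$. The observable entries determine the corresponding slice of $M_3$ up to a single scalar.

**Lemma 6 (Rank-one ambiguity).** *There is a vector $v\in\operatorname{range}(A)$, either zero or satisfying $\|v\|_2\le1$ and $|v_b|\ge1/3$, with the following property. Let $\Delta$ be symmetric, with $G\Delta=0$ and $|\Delta_{aa'}|\le\xi$ whenever $a,a',b$ are distinct. Then $\Delta$ is within $O(d\xi)$ of a multiple of $vv^\top$.*

*Proof.* Let $c\ne b$ maximize $|G_{bc}|$. For $a\notin\{b,c\}$, (6) gives $|G_{ab}|\le1/\sqrt8$, so $G_{TT}\succeq I/7$ for $T=\{a,b\}$. Column $a$ of $\Delta$ is annihilated by $G$, and its entries outside $T$ are at most $\xi$ in magnitude. Its norm is therefore at most $8\sqrt d\,\xi$.

Thus $\Delta$ is within $O(d\xi)$ of its principal block on $\{b,c\}$. The corresponding block of $G$ has an eigenvalue at least $1/2$. Let $v_0$ be a unit vector supported on $\{b,c\}$ and orthogonal to an eigenvector for that eigenvalue. From $G\Delta=0$ and symmetry, $\Delta=\beta v_0v_0^\top+O(d\xi)$ for some $\beta$.

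If $\|Gv_0\|_2\ge1/10$, then $\beta=O(d\xi)$, and we take $v:=0$. Otherwise take $v:=\Pi v_0$, which works because $\Delta=\Pi\Delta\Pi$. In this case $|(v_0)_c|\le1/\sqrt2+1/10$, so $|(v_0)_b|\ge1/2$ and $|v_b|\ge1/3$. ∎

### B.4 Estimation of $M_3$

For $1\le j\le4$, define $S_j^*:=O^\top\operatorname{diag}\bigl(\mathbb E[x_b^j\mid h=i]\bigr)O$. These matrices have norm at most $25$, and

$$(BS_j^*B^\top)_{aa'}=\mathbb E[x_b^jx_ax_{a'}]\qquad\text{for distinct }a,a',b.$$

Slice $b$ of $M_3$ is $BS_1^*B^\top$. By the formulas for Gaussian moments, the matrices $S_j=S_j^*$ satisfy

$$S_1u=B^\top e_b,\qquad S_1S_j=S_jS_1,\qquad S_3=3S_1S_2-2S_1^3,\qquad S_4=3S_2^2-2S_1^4.\tag{7}$$

The algorithm uses these relations to remove the ambiguity in Lemma 6.

1. For each $j$ and each multiple $\kappa$ of $\tau$ in $[-26k,26k]$, use linear programming to seek a symmetric $S$ with entries in $[-25,25]$ such that $|\operatorname{tr}S-\kappa|\le\tau$ and $(\widehat BS\widehat B^\top)_{aa'}\approx\widehat{\mathbb E}[x_b^jx_ax_{a'}]$ for distinct $a,a',b$. Keep one solution, if any exists, as a candidate for $S_j^*$.
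2. Return any quadruple of candidates that satisfies (7) up to $\approx$, with $\hat u,\widehat B$ in place of $u,B$.

The tolerance in step 1 is set so that $S_j^*$ is feasible for the $\kappa$ nearest its trace. Let $z:=B^\dagger v/\|B^\dagger v\|_2$, or $z:=0$ if $v=0$. By Lemma 6, every candidate satisfies

$$S_j\approx S_j^*+\beta_jzz^\top\quad\text{for some }|\beta_j|\lesssim1.\tag{8}$$

Taking traces shows that the candidate for the nearest $\kappa$ is $\approx S_j^*$. The tolerance in step 2 is set so that these four candidates pass.

**Lemma 7 (Accuracy of a slice).** *Every quadruple that passes step 2 satisfies $\|S_1-S_1^*\|_2\lesssim\tau^{1/5}$.*

*Proof.* We may assume that $z\ne0$ and $\alpha:=\beta_1\ne0$. We may also replace each $S_j$ by the right side of (8), since (7) still holds up to $\approx$. The goal is $|\alpha|^5\lesssim\tau$.

For $j=2,3,4$, put $q_j:=\beta_j/\alpha$ and

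$$Y_j:=S_j-q_jS_1=S_j^*-q_jS_1^*,\qquad p_j:=z^\top Y_jz.$$

Then $|p_j|,|q_j|\lesssim1/|\alpha|$. The matrix $Y_j$ commutes with $S_1^*$, and its commutator with $S_1=S_1^*+\alpha zz^\top$ is $\approx0$. Hence $\|Y_jz-p_jz\|_2\lesssim\tau/|\alpha|$. Define

$$f_3(y):=3y(p_2+q_2y)-2y^3-p_3-q_3y,\qquad f_4(y):=3(p_2+q_2y)^2-2y^4-p_4-q_4y.$$

Applying the last three relations of (7) to $z$, for each of the two quadruples, gives

$$\|f_3(S)z\|_2+\|f_4(S)z\|_2\lesssim\tau/\alpha^2\qquad\text{for }S\in\{S_1^*,S_1\}.\tag{9}$$

We now find three separated approximate common roots of $f_3$ and $f_4$. Choose unit eigenvectors $o_1$ of $S_1^*$ and $o_3$ of $S_1$ with $|z^\top o_1|,|z^\top o_3|\ge k^{-1/2}$, and call their eigenvalues $y_1$ and $y_3$. The first relation of (7) gives

$$|z^\top u|\lesssim\tau/|\alpha|,\qquad|z^\top S_1^*u|=|(Bz)_b|\ge\sqrt\eta/3.$$

If $|z^\top u|>\sqrt\eta/6$, then $|\alpha|\lesssim\tau$ and we are done. Otherwise, since $|y_1|\le1$, we have $|z^\top(S_1^*-y_1I)u|\ge\sqrt\eta/6$. So $S_1^*$ has a unit eigenvector $o_2$, with eigenvalue $y_2$, such that $|z^\top o_2|\gtrsim1$ and $|y_2-y_1|\gtrsim1$. For $l=1,2$,

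$$(y_3-y_l)\,o_l^\top o_3=\alpha\,(z^\top o_l)(z^\top o_3),$$

so $|y_3-y_l|\gtrsim|\alpha|$.

By (9), $|f_3(y_l)|+|f_4(y_l)|\lesssim\tau/\alpha^2$ for $l=1,2,3$. The second divided differences $D_3,D_4$ of $f_3,f_4$ at these points therefore satisfy $|D_3|+|D_4|\lesssim\tau/\alpha^4$. With $\sigma:=y_1+y_2+y_3$, they are

$$D_3=3q_2-2\sigma,\qquad D_4=3q_2^2-\sigma^2-(y_1^2+y_2^2+y_3^2).$$

Consequently,

$$1\lesssim\frac13\sum_{l<l'}(y_l-y_{l'})^2=\frac13D_3(3q_2+2\sigma)-D_4\lesssim\frac\tau{|\alpha|^5}.\qquad∎$$

### B.5 Proof of Theorem 3

For each coordinate $b$, use $\widehat BS_1\widehat B^\top$ as slice $b$ of a tensor, and symmetrize that tensor to obtain $\widehat M_3$. By Lemmas 5 and 7,

$$\|\widehat M_2-M_2\|_2+\|\widehat M_3-M_3\|_2\lesssim\tau^{1/5}.$$

Take $\tau:=(\varepsilon\eta/2d)^{C'}$ for a sufficiently large absolute constant $C'$, and apply the spectral decomposition quoted in Section B.1. The total failure probability is at most $0.02$. The algorithm solves one semidefinite program and $O(dk/\tau)$ linear programs, and it tests $O(d(k/\tau)^4)$ quadruples. Its sample size and running time are therefore polynomial. ∎
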